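# A Short Convergence Proof for the Equality-Constrained Least Absolute Deviation Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Peterson introduced a neural network (NN) for least absolute deviation (LAD) problems with linear equality constraints. Their main theorem says that, if the problem has a solution, the network is Lyapunov stable and converges to a solution from every initial state. We give a short, self-contained proof with no assumption of rank or uniqueness. Treating each constraint as a data row whose limiter has been removed reduces the network to two equations. One quadratic maximization then produces an equilibrium, one completed square gives stability, and one minimization over a compact set gives convergence. The Kuhn–Tucker theorem, linear programming duality, and LaSalle's principle are not invoked. We also show that the extension to inequality constraints proposed by the same authors can rest at a nonoptimal point. A different extension converges whenever the problem has a solution, by the same proof and one standard fact about polyhedra.

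**Index Terms:** Global convergence; least absolute deviation (LAD); linear constraints; Lyapunov stability; neural network (NN)

## I. Introduction

The LAD criterion is a standard substitute for least squares when the data contain outliers [2]. With linear constraints, it leads to the problem

$$
\text{minimize } \|Ax-b\|_1\quad\text{subject to } C^Tx=d,\quad E^Tx\le f, \tag{1}
$$

where $x\in\mathbf R^N$, $A\in\mathbf R^{M\times N}$, $C\in\mathbf R^{N\times P}$, $E\in\mathbf R^{N\times Q}$, and $b,d,f$ have matching sizes.

Following the linear programming circuit of Tank and Hopfield [3], several networks were designed for LAD problems [4]–[6]. Wang and Peterson [1] proposed the constrained LAD neural network (CLADNN), and Hu, Sun, and Zhang [7] later treated further types of constraints. The main result of [1], its Theorem 1, asserts stability and global convergence for solvable problems with equality constraints. Its proof uses six propositions, an auxiliary theorem, the Kuhn–Tucker theorem, and LaSalle's principle.

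The shortest earlier route known to us goes through linear variational inequalities. The Kuhn–Tucker theorem provides a zero of a projection residual $e(u)$ built from a skew-symmetric matrix $S$, and the CLADNN takes the form $\dot u=-(I+S^T)e(u)$. An inequality of He [8] (see also [9]) makes the distance to such a zero a Lyapunov function, and the convergence theory of Xia and Wang [10], [11] applies. Two other analyses are close. Banert and Boţ [12] study a more general flow, assuming that a zero exists and imposing a step-size bound that here would require $\|S\|<1$. Dhingra, Khong, and Jovanović [13] treat a related primal–dual flow by firm nonexpansiveness and LaSalle's principle. All of these arguments start from an equilibrium that is assumed or supplied by duality theory.

The proof below needs neither the variational inequality framework nor a duality theorem. Once the network is written as two equations, the Lyapunov estimate is a single computation. The inequality that shows equilibria to be optimal, used a second time, also shows that an equilibrium exists. The only outside tools are the existence theorem for Lipschitz differential equations and the attainment of extrema on compact sets.

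The contribution is this shorter derivation, and its ingredients have precedents. Proposition 4 is He's inequality for this network. The quadratic program in Proposition 3 is the dual of a proximal step in the sense of Moreau [14], and its use is akin to least squares proofs of Farkas' lemma [15]. The last step is a form of the classical Fejér monotonicity argument [16, Ch. 5].

Section II records the definitions and two properties of a limiter. Section III proves the theorem and then treats inequality constraints. Section IV gives two examples, and Section V concludes.

## II. Preliminary Theories and Definitions

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Lyapunov Stability).** An equilibrium $u^*$ is Lyapunov stable if for each $\varepsilon>0$ there is $\delta>0$ such that $\|u(0)-u^*\|<\delta$ implies $\|u(t)-u^*\|<\varepsilon$ for all $t\ge0$.

**Definition 2 (Global Convergence).** A network is globally convergent if every trajectory exists for all $t\ge0$ and tends to an equilibrium.

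If the equilibrium is unique, this is the definition in [1]. In general the limit depends on the initial state (see Section IV-A).

A *box* $K$ is a product of nonempty closed intervals, possibly unbounded. Its *limiter* $P_K$ clips each coordinate to the corresponding interval.

**Lemma 1.** For a box $K$:

(a) $\|P_K(w)-P_K(w')\|^2\le (P_K(w)-P_K(w'))^T(w-w')$ for all $w,w'$. In particular, $P_K$ is Lipschitz continuous.

(b) $v=P_K(v+s)$ if and only if $v$ maximizes $\omega\mapsto\omega^Ts$ over $K$.

*Proof:* (a) Each coordinate of $P_K(w)-P_K(w')$ lies between $0$ and the same coordinate of $w-w'$.

(b) Both conditions say that $v\in K$ and that $v_i$ is the right endpoint of its interval when $s_i>0$ and the left endpoint when $s_i<0$. ∎

## III. Theory of the CLADNN

### A. The Network With Equality Constraints

Consider

$$
\text{minimize } \|Ax-b\|_1\quad\text{subject to } C^Tx=d. \tag{2}
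$$

Put $\Omega=[-1,1]^M$ and

$$
B=\begin{pmatrix}A\\ C^T\end{pmatrix},\qquad c=\begin{pmatrix}b\\ d\end{pmatrix},\qquad K=\Omega\times\mathbf R^P,\qquad J(x)=\sup_{\omega\in K}\omega^T(Bx-c).
$$

**Proposition 1.** $J(x)=\|Ax-b\|_1$ if $x$ is feasible, and $J(x)=+\infty$ otherwise.

*Proof:* The supremum of $\omega_is_i$ over $[-1,1]$ is $|s_i|$. Over $\mathbf R$, it is $0$ if $s_i=0$ and $+\infty$ otherwise. ∎

The same observation identifies (2) with its min–max form, problem (4) of [1]. The CLADNN is the system

$$
\begin{aligned}
\dot x&=-C(C^Tx-d-z)-A^TP_\Omega(y+Ax-b),\\
\dot y&=-(AA^T+I)y+P_\Omega(y+Ax-b)+ACz,\\
\dot z&=d-C^T(x-A^Ty+Cz).
\end{aligned} \tag{3}
$$

**Theorem 1 (Wang and Peterson).** Assume that (2) has a solution. Then every equilibrium of (3) is Lyapunov stable. From every initial state in $\mathbf R^N\times\mathbf R^M\times\mathbf R^P$, the trajectory converges to an equilibrium whose $x$-component solves (2).

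To prepare the proof, set $v=(y,-z)$, which preserves distances, and

$$
p=P_K(v+Bx-c)=\big(P_\Omega(y+Ax-b),\ C^Tx-d-z\big).
$$

Since $B^Tv=A^Ty-Cz$, system (3) reads

$$
\dot x=-B^Tp,\qquad \dot v=p-v-BB^Tv. \tag{4}
$$

Write $u=(x,v)$ and define the continuous function

$$
\rho(u)=\|v-p\|^2+\|B^Tv\|^2 .
$$

Every zero of $\rho$ is plainly an equilibrium of (4).

**Proposition 2.** If $v$ maximizes $\omega^T(Bx-c)$ over $K$, then $x$ is feasible and

$$
J(x')\ge J(x)+(B^Tv)^T(x'-x)\quad\text{for all }x'. \tag{5}
$$

In particular, if $\rho(x,v)=0$, then $x$ solves (2).

*Proof:* The value $J(x)=v^T(Bx-c)$ is finite, and $J(x')\ge v^T(Bx'-c)$. This gives feasibility and (5). If $\rho(x,v)=0$, the hypothesis holds by Lemma 1(b), and $B^Tv=0$. ∎

**Proposition 3.** If $x^*$ solves (2), then $\rho(x^*,v^*)=0$ for some $v^*$.

*Proof:* Let $v^*$ maximize

$$
\phi(v)=v^T(Bx^*-c)-\tfrac12\|B^Tv\|^2
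$$

over $K$. A maximizer exists: since $C^Tx^*=d$, we have $\phi=y^T(Ax^*-b)-\frac12\|A^Ty-Cz\|^2$. This is a continuous function of $(y,Cz)$ on the closed set $\Omega\times\operatorname{range}C$, where $\Omega$ is compact, and it tends to $-\infty$ as $\|Cz\|\to\infty$.

Put $g=B^Tv^*$. The gradient of $\phi$ at $v^*$ is $s=B(x^*-g)-c$, and the derivative $(\omega-v^*)^Ts$ toward any $\omega\in K$ is nonpositive. So $v^*$ maximizes $\omega^Ts$ over $K$, and (5) applies with $x=x^*-g$ and $x'=x^*$:

$$
J(x^*)\ge J(x^*-g)+\|g\|^2 .
$$

As $x^*$ minimizes $J$, this forces $g=0$. Hence $s=Bx^*-c$, and Lemma 1(b) gives $\rho(x^*,v^*)=0$. ∎

**Proposition 4.** If $u^*=(x^*,v^*)$ is any zero of $\rho$, then along every trajectory of (4),

$$
\frac12\frac{d}{dt}\|u-u^*\|^2\le-\rho(u). \tag{6}
$$

*Proof:* Put $\xi=x-x^*$, $\eta=v-v^*$, and $\pi=p-v^*$. Since $v^*=P_K(v^*+Bx^*-c)$, Lemma 1(a) gives $\|\pi\|^2\le\pi^T(\eta+B\xi)$. Since $B^Tv^*=0$, (4) gives

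$$
\begin{aligned}
\xi^T\dot x+\eta^T\dot v&=-\pi^TB\xi+\eta^T(\pi-\eta)-\|B^T\eta\|^2\\
&\le-\|\eta-\pi\|^2-\|B^T\eta\|^2=-\rho(u).\qquad\blacksquare
\end{aligned}
$$

*Proof of Theorem 1:* The right side of (4) is globally Lipschitz, so each initial state has a unique trajectory on $[0,\infty)$. Proposition 3 provides a zero $u^*$ of $\rho$. Applying (6) to constant trajectories shows that the equilibria are exactly the zeros of $\rho$. Thus, by (6), the distance from a trajectory to any equilibrium never increases. This is Lyapunov stability with $\delta=\varepsilon$.

In particular, the closure of a trajectory $\{u(t):t\ge0\}$ is compact. Let $\bar u$ minimize $\rho$ on this closure. Integrating (6) gives

$$
2t\,\rho(\bar u)\le\|u(0)-u^*\|^2\quad\text{for all }t\ge0,
$$

so $\rho(\bar u)=0$. Therefore $\|u(t)-\bar u\|$ is nonincreasing. Its infimum is $0$, because $\bar u$ lies in the closure of the trajectory. Hence $u(t)\to\bar u$, and the $x$-component of $\bar u$ solves (2) by Proposition 2. ∎

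### B. A Network With Equality and Inequality Constraints

For problem (1), a modified network is proposed without a proof in [1, eq. (28b)]. Section IV-B shows that it can fail. Form (4) suggests a replacement in which each inequality is a data row with a one-sided limiter:

$$
B=\begin{pmatrix}A\\ C^T\\ E^T\end{pmatrix},\qquad c=\begin{pmatrix}b\\ d\\ f\end{pmatrix},\qquad K=\Omega\times\mathbf R^P\times[0,\infty)^Q. \tag{7}
$$

The resulting network again belongs to the family studied in [8], [11].

**Theorem 2.** Assume that (1) has a solution. Then every equilibrium of (4) with the data (7) is Lyapunov stable, and every trajectory converges to an equilibrium whose $x$-component solves (1).

*Proof:* Proposition 1 holds for (1), because the supremum of $\omega_is_i$ over $[0,\infty)$ is $0$ if $s_i\le0$ and $+\infty$ otherwise. The rest of Section III-A applies to any box, except for the existence of a maximizer of $\phi$.

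For that step, we use the fact that a linear image of a polyhedron is a polyhedron, and hence closed [17, Th. 19.3]. Let $D$ be the image of $K$ under $v\mapsto(\alpha,g)=(v^T(Bx^*-c),\,B^Tv)$. Then $0\in D$, and $\alpha\le J(x^*)$ on $D$. The part of $D$ on which $\phi=\alpha-\frac12\|g\|^2$ is nonnegative is therefore nonempty and compact, so the maximum is attained. ∎

## IV. Examples

### A. Example 1: Nonunique Equilibria in Linear Curve Fitting

The first experiment of [1] has

$$
A^T=\begin{pmatrix}0&1&2&4\\1&1&1&1\end{pmatrix},\qquad b=(1,2,4,5)^T,\qquad C=(5,1)^T,\qquad d=6.
$$

The point $x=(1,1)^T$ is feasible, with residual $Ax-b=(0,0,-1,0)^T$. Each of the choices

$$
y=(0,\tfrac34,-1,0)^T,\ z=-\tfrac14\qquad\text{and}\qquad y=(\tfrac35,0,-1,0)^T,\ z=-\tfrac25
$$

satisfies $A^Ty=Cz$ and $y=P_\Omega(y+Ax-b)$, and so gives an equilibrium.

The last step of the proof in [1] fixes an equilibrium $u^*$ and infers $u=u^*$ from $\frac{d}{dt}\|u-u^*\|^2=0$. This inference fails for a trajectory resting at another equilibrium. The proof in Section III avoids the difficulty by choosing $\bar u$ after the trajectory.

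### B. Example 2: An Inequality Constraint

Consider minimizing $|x|$ subject to $x\le1$, whose only solution is $x=0$. With $m=\max\{0,x-1\}$, the network of [1, eq. (28b)] is

$$
\dot x=z-m-P_\Omega(y+x),\qquad \dot y=-2y+P_\Omega(y+x)+z,\qquad \dot z=y-z-m.
$$

All three right sides vanish at $(x,y,z)=(\frac12,1,1)$. The trajectory starting there stays at a nonoptimal point, so that network does not always converge to a solution. For the network of Theorem 2, $x(t)\to0$ from every initial state.

## V. Conclusion

For every solvable equality-constrained LAD problem, stability and global convergence of the CLADNN follow from the two-equation form (4) and the inequalities (5) and (6). The first inequality shows that equilibria exist and are optimal, and the second brings every trajectory to one of them. With one-sided limiters and the closedness of linear images of polyhedra, the same argument covers solvable problems with inequality constraints.
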